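# A superpolynomial lower bound for the approximate solution of nonlinear complementarity problems with P-functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonlinear complementarity problem with a $P_0$-function, every stationary point of the Fischer–Burmeister merit function $\Psi$ is a solution. We show that this property does not lead to any algorithm with polynomially many function evaluations, even at low accuracy. We consider smooth functions $F(x)=x-f(x)$, with $f:\mathbb R^n\to[0,1]^n$, such that all principal minors of $F'$ equal one and $F$ and $F'$ are $L$-Lipschitz. For large $L$, $n\ge L$ and $L^{-1/20}\le\varepsilon\le 2^{-15}$, every randomized algorithm needs $L^{\Omega(\log(1/\varepsilon))}$ evaluations in the worst case to find a point with $\Psi(x)\le\varepsilon^2n$, although $\Psi(0)\le 6n$. This holds even if an evaluation returns derivatives of all orders. Consequently, for each fixed $\gamma\in(0,1)$, reaching $\Psi(x)\le n^{1-\gamma}$ takes $n^{\Omega(\log n)}$ evaluations for nonexpansive P-functions with a solution in the unit cube, whereas $O(n^\gamma)$ evaluations suffice in the monotone case. The proof develops a continuous counterpart of a recent construction of Baligács, Disser and Mosis for unique sink orientations.

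*Keywords:* Nonlinear complementarity problem; P-function; Merit function; Oracle complexity; Lower bound

## 1. Introduction

Given a continuously differentiable function $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^{\mathrm T}F(x)=0 .$$

De Luca, Facchinei and Kanzow [4] solve this problem by a semismooth Newton method based on Fischer's function [10], and they globalize the method with the associated smooth merit function $\Psi$. Their analysis, like that of Facchinei and Soares [8], reaches far beyond monotone problems: if $F$ is a $P_0$-function, then every stationary point of $\Psi$ solves NCP($F$). The $P_0$ property has since been the standard assumption for merit function, smoothing and regularization methods; see [6,7,17].

These results assert convergence, but they do not say how long it takes. The weakest reasonable notion of efficiency leads to the following question.

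*Suppose that $F$ is a Lipschitz continuous $P_0$-function and that NCP($F$) has a solution in the unit cube. Can a point with $\Psi(x)\le\varepsilon$ be found with a number of evaluations that is polynomial in $n$, the Lipschitz constant and $1/\varepsilon$?*

There are reasons to expect a positive answer, since the merit function has no spurious stationary points and approximate stationary points of smooth functions are cheap to find. The answer is positive for monotone functions, by the extragradient method [14]. Polynomially many queries also suffice for fixed points of contractions in the maximum norm [3].

The lower bounds known to us do not settle the question. The exponential bound of Hirsch, Papadimitriou and Vavasis [12] concerns general Lipschitz maps, which need not have the $P_0$ property. The superpolynomial bound for Tarski fixed points [2] concerns dependence on the logarithm of the accuracy; that problem is easy if polynomial dependence on $1/\varepsilon$ is allowed. On the algorithmic side, the recent interior point bounds for linear problems [5,15] depend on a handicap number that can be exponentially large.

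In this paper we answer the question in the negative. The hard problems have almost every property one could ask for. The function $F$ is infinitely differentiable, and all principal minors of its Jacobian are identically one. The solution is unique, the level sets of $\Psi$ are bounded, and the algorithm of [4] converges from every starting point with a quadratic rate. Nevertheless, no algorithm can solve all these problems even roughly with polynomially many evaluations. Hence no other merit function can repair the situation (Corollary 7).

The closest earlier work is that of Baligács, Disser and Mosis [1]. They prove that $n^{\Omega(\log n)}$ vertex queries are needed to find the sink of an acyclic unique sink orientation of the $n$-cube. These orientations are a combinatorial abstraction of linear complementarity problems with P-matrices [20,21]; see also [9]. We take from [1] the plan of the recursion: a secret vertex is planted behind hidden random blocks of coordinates, and each level multiplies the number of queries by a polynomial factor while losing a constant factor in a suitably certified residual. The planting in [1] rests in turn on the face replacement of Schurr and Szabó [18].

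The result of [1] does not carry over by interpolation. A continuous algorithm may query the transition zones between different pieces of an orientation. In these zones we must retain the P-property, which convex combinations destroy. We must also keep the Lipschitz constant polynomial, create no approximate solutions and reveal no secrets. Two devices achieve this.

- Face replacement gives way to continuous *priorities* and an implicitly defined cut-off level. These keep the Jacobian triangular up to a permutation that depends on the point.
- The tree of independent subproblems in [1] gives way to a single subproblem that is hard on a whole *family* of coordinate sets at once. The Lipschitz constants of the nested stages then add up instead of multiplying.

Section 2 contains the background material, and Section 3 states the lower bound and its consequences. Sections 4 and 5 describe the basic construction and estimate its residual. The results of Section 3 are proved in Section 6, and Section 7 lists some open questions.

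We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. Logarithms are to base 2 unless another base is shown. We use the ramp function $\chi(t):=\min\{1,\max\{0,t\}\}$. A function *depends on $B$ only on* a set $J$ of variables if it has the same value at any two points of $B$ that agree in the coordinates in $J$.

## 2. Background material

### 2.1. Basic definitions

**Definition 1.** A square matrix is a *P-matrix* if all its principal minors are positive. A map $F:\mathbb R^n\to\mathbb R^n$ is a *P-function* if for all $x\ne y$ there is an index $i$ with $(x_i-y_i)(F_i(x)-F_i(y))>0$. It is a *$P_0$-function* if for all $x\neq y$ there is an index $i$ with $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

A differentiable map whose Jacobian is everywhere a P-matrix is a P-function [11,16], and a complementarity problem with a P-function has at most one solution. The Fischer–Burmeister function and its merit function are

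$$\phi(a,b):=\sqrt{a^2+b^2}-a-b,\qquad \Psi(x):=\frac12\sum_{i=1}^n\phi(x_i,F_i(x))^2 .$$

It is known [22] that $(2-\sqrt2)|\min\{a,b\}|\le|\phi(a,b)|\le(2+\sqrt2)|\min\{a,b\}|$. Therefore

$$\tfrac16\|\min\{x,F(x)\}\|^2\le\Psi(x)\le 6\|\min\{x,F(x)\}\|^2, \tag{1}$$

and our results apply equally to the natural residual $\min\{x,F(x)\}$.

We shall also use Hoeffding's inequality [13]. Let $X$ be a sum of at most $N$ independent random variables, each confined to an interval of length one. Then, for $t>0$, each of the events $X\le \mathbb EX-t$ and $X\ge\mathbb EX+t$ has probability at most $\exp(-2t^2/N)$.

### 2.2. Algorithms

An algorithm accesses $F$ only through *queries*. A query at $x\in\mathbb R^n$ returns the restriction of $F$ to an arbitrarily small neighbourhood of $x$. In particular it returns $F(x)$ and all derivatives of $F$ at $x$, exactly. The algorithm may choose its queries adaptively and at random, and all other computation is free. We count the point it returns as one of its queries.

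This model covers Newton, smoothing, interior point and homotopy methods, with any globalization strategy and with exact solution of their linearized subproblems.

### 2.3. A class of well-behaved problems

**Definition 2.** $\mathcal F(n,L)$ is the class of functions $F(x)=x-f(x)$ such that

(a) $f:\mathbb R^n\to[0,1]^n$ is infinitely differentiable, and its derivatives of each order are bounded;

(b) every principal minor of $F'(x)$ equals one, for all $x$;

(c) $F$ and $F'$ are $L$-Lipschitz with respect to the Euclidean norm and the induced matrix norm.

**Proposition 3.** *Let $F\in\mathcal F(n,L)$. Then $F$ is a P-function, NCP($F$) has a unique solution $x^*$, and $x^*\in[0,1]^n$. Moreover,*

$$\tfrac16\|F(x)\|^2\le\Psi(x)\le6\|F(x)\|^2\quad\text{for all }x, \tag{2}$$

*and in particular $\Psi(0)\le6n$. The algorithm of [4] converges to $x^*$ from every starting point, with a quadratic rate.*

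**Proof.** By (b), $F$ is a P-function. Brouwer's theorem gives a fixed point $x^*\in[0,1]^n$ of $f$, and this point solves NCP($F$). Since $f\ge0$, we have $\min\{x,F(x)\}=F(x)$, so (2) follows from (1). The level sets of $\Psi$ are bounded because $\|F(x)\|\ge\|x\|-\sqrt n$. The last assertion now follows from Theorem 11, Corollary 23 and Theorems 25 and 26 of [4]. □

## 3. The lower bound

Our main result is the following theorem. It will be proved in Section 6, together with its corollaries.

**Theorem 4.** *There is an integer $m_0$ with the following property. Let $m$, $k$ and $n$ be integers with*

$$m\ge m_0,\qquad 1\le k\le\log m,\qquad n\ge m^{60}.$$

*For every randomized algorithm that makes at most $m^k$ queries, there is an $F\in\mathcal F(n,m^{60})$ such that, with probability at least $1-e^{-m}$, every queried point $x$ satisfies*

$$\|F(x)\|^2\ge\frac{n}{50\cdot64^k},\qquad\text{and hence}\qquad \Psi(x)\ge\frac{n}{300\cdot 64^{k}} .$$

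Thus each further reduction of the merit function by a constant factor multiplies the bound by a fixed power of the Lipschitz constant.

**Corollary 5.** *Let $L$ be sufficiently large, $n\ge L$ and $L^{-1/20}\le\varepsilon\le2^{-15}$. Suppose that, for every $F\in\mathcal F(n,L)$, an algorithm finds a point with $\Psi(x)\le\varepsilon^2n$ with probability at least $1/2$. Then in the worst case it makes more than*

$$L^{\log(1/\varepsilon)/400}$$

*queries.*

The difficulty is not an effect of scaling. Let $\mathcal P_n$ be the class of infinitely differentiable P-functions $F:\mathbb R^n\to\mathbb R^n$ that are nonexpansive in the Euclidean norm, satisfy $\|F(0)\|\le\sqrt n$, and for which NCP($F$) has a solution in $[0,1]^n$. By (1), $\Psi(0)\le 6n$ on this class.

**Corollary 6.** *For every $\gamma\in(0,1)$ there is a $c>0$ such that the following holds for all large $n$. Suppose that, for every $F\in\mathcal P_n$, an algorithm finds a point with $\Psi(x)\le n^{1-\gamma}$ with probability at least $1/2$. Then in the worst case it makes more than $n^{c\log n}$ queries.*

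For comparison, let $F$ be monotone and nonexpansive, with a solution $x^*$. The best of the first $T$ extragradient iterates, started at the origin, has $\Psi=O(\|x^*\|^2/T)$. For monotone functions the task in Corollary 6 therefore takes $O(n^\gamma)$ evaluations.

The last corollary shows that the implication from stationarity to solvability has no polynomial version, however the merit function is designed.

**Corollary 7.** *Fix $\gamma\in(0,1)$ and $\kappa\ge1$, and let $n$ be large. It is impossible to associate with every $F\in\mathcal P_n$ a differentiable function $\Theta_F:\mathbb R^n\to[0,\infty)$ so that*

(a) *a single algorithm computes $\nabla\Theta_F(x)$, for any $F$ and $x$, with at most $n^\kappa$ queries to $F$;*

(b) *$\Theta_F(0)\le n^\kappa$, and $\nabla\Theta_F$ is $n^\kappa$-Lipschitz;*

(c) *$\|\nabla\Theta_F(x)\|\le n^{-\kappa}$ implies $\Psi(x)\le n^{1-\gamma}$.*

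## 4. Ranked maps

We first construct Lipschitz maps in an auxiliary dimension $N$; they are smoothed in Section 6. Fix $m$ and $k$ as in Theorem 4 and put

$$N:=m^{14},\qquad M:=12m^3,\qquad g:=4k+1,\qquad H_s:=g(1+sM)\quad(0\le s\le km).$$

We always assume that $m$ is large enough for the estimates that we use. In particular,

$$H_s\le m^5,\qquad 2km^6+1\le m^7 .$$

Let $I:=\{1,\dots,N\}$ and $B(x):=\{y\in\mathbb R^N:\|y-x\|_1\le1/N\}$. In Sections 4 and 5, Lipschitz constants refer to $\|\cdot\|_1$. We shall repeatedly use the fact that

$$\text{an } m^7\text{-Lipschitz function varies by at most }1\text{ on each ball }B(x). \tag{3}$$

For a map $f:\mathbb R^N\to[0,1]^N$, we think of $f_i(x)$ as the target of the variable $x_i$. The target is a mixture of the values $0$ and $1$, with *weights*

$$w_{i,0}:=1-f_i,\qquad w_{i,1}:=f_i .$$

We attach a *priority* to each pair $(i,a)\in I\times\{0,1\}$.

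**Definition 8.** Let $0\le s\le km$. A *ranked map of order $s$* is a pair $T=(f,\pi)$, where each $f_i:\mathbb R^N\to[0,1]$ is $sm^7$-Lipschitz and each $\pi_{i,a}:\mathbb R^N\to[0,H_s]$ is $sm^5$-Lipschitz. We require that for every ball $B=B(x)$ there are *ranks* $\rho_1,\dots,\rho_N\ge0$ such that, on $B$,

(R1) $f_i$ depends only on the variables $l$ with $\rho_l>\rho_i$;

(R2) for every $t\in\mathbb R$, the function $\max\{\pi_{i,a},t\}$ depends only on the variables $l$ with $\rho_l\ge t$;

(R3) either $w_{i,a}\equiv0$, or $\pi_{i,a}\ge\rho_i+g$ throughout $B$.

Property (R1) will give the condition on the principal minors. It says that the local dependency graph of $f$ has no cycles, a condition studied for Boolean networks in [19]. Properties (R2) and (R3) make the induction work.

Condition (R2) is vacuous for $t\le0$. Since $w_{i,0}+w_{i,1}=1$, condition (R3) gives $\rho_i\le H_s-g$. A ranked map of order $s$ also has every larger order up to $km$.

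For $v\in\{0,1\}^N$ we write $\bar v_i:=1-v_i$. The *constant ranked map* with target $v$ is given by

$$f\equiv v,\qquad \pi_{i,v_i}\equiv g,\qquad \pi_{i,\bar v_i}\equiv0 .$$

It has order $0$, with all ranks equal to zero.

### 4.1. Composition

Let $1\le s\le km$, and let $A=(f^A,\pi^A)$ and $C=(f^C,\pi^C)$ be ranked maps of order $s-1$. We combine them into a map $T$ using the following data:

- a vertex $v\in\{0,1\}^N$;
- labels $\beta\in\{1,\dots,M\}^N$, which define the *blocks* $D_b:=\{i:\beta_i=b\}$;
- a nonempty family $\mathcal U$ of subsets of $I$;
- a tolerance $\tau\in(0,1)$ and an integer $G$ with $1\le G\le g-4$.

The idea is as follows. As long as the residual of $A$ is large, $T$ looks exactly like $A$. As that residual becomes small, the targets of $A$ are replaced by $v$, beginning with those of lowest priority. Once $x$ is close to $v$ on some block, this block and the preceding ones keep the target $v$, and the remaining variables are handed over to $C$.

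Put $H:=H_{s-1}$ and $h(b):=H+g(M+1-b)$ for $b=1,\dots,M+1$. Thus $h(1)=H_s$ and $h(M+1)=H$. Let

$$e_i(x):=|\chi(x_i)-v_i|,\qquad Q_i(x):=\pi^A_{i,\bar v_i}(x),$$

and define

$$\sigma_b(x):=\min_{U\in\mathcal U}\sum_{i\in D_b\cap U}\bigl(e_i(x)-\tau\bigr),\qquad p(x):=\min_{1\le b\le M}\bigl(b+\max\{\sigma_b(x),0\}\bigr),$$

$$S(t,x):=\min_{1\le b\le M}\ \min_{U\in\mathcal U}\sum_{i\in D_b\cap U}\bigl(\chi(t+1-Q_i(x))\,e_i(x)-\tau\bigr).$$

The function $p$ is a continuous pointer to the first block on which $x$ is close to $v$. The function $S$ is continuous, bounded and nondecreasing in $t$. Hence there is a unique *cut-off level* $z(x)$ with

$$z(x)+S(z(x),x)=H+M+4. \tag{4}$$

**Lemma 9.** *It holds that*

(a) *$p$ is $1$-Lipschitz and $z$ is $(1+km^6)$-Lipschitz;*

(b) *if $p(x)\le M+5$, then $z(x)\ge H$;*

(c) *if $p(x)>M$, then $S(z(x),x)\ge0$.*

**Proof.** (a) The assertion on $p$ is clear. Let $\delta:=\|y-x\|_1$ and $t:=z(x)+(1+km^6)\delta$. Each $Q_i$ is $km^6$-Lipschitz, so $t-Q_i(y)\ge z(x)-Q_i(x)$ for all $i$. It follows that $S(t,y)\ge S(z(x),x)-\delta$. Thus $t+S(t,y)\ge H+M+4$, which gives $z(y)\le t$. Now exchange $x$ and $y$.

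(b) For all $t$ we have $S(t,x)\le\min_b\sigma_b(x)\le p(x)-1$. The claim follows from (4).

(c) If $p(x)>M$, then all $\sigma_b(x)$ are positive. If $z(x)\ge H$, then $\chi(z(x)+1-Q_i(x))=1$ for all $i$, and so $S(z(x),x)=\min_b\sigma_b(x)>0$. If $z(x)<H$, the claim follows from (4). □

We define the *composition* $T=(f,\pi)$ by two sets of formulas. Where $p\le M+1$ we use the *inner formulas*

$$\begin{aligned} f_i&=v_i+\chi(\beta_i-p-3)\,(f^C_i-v_i),\\ \pi_{i,v_i}&=\max\{\pi^C_{i,v_i},\ h(\beta_i)\,\chi(p+6-\beta_i)\},\\ \pi_{i,\bar v_i}&=\chi(\beta_i-p-1)\,\pi^C_{i,\bar v_i}. \end{aligned}\tag{5}$$

Where $p>M+1$ we use the *outer formulas*

$$\begin{aligned} f_i&=v_i+\chi(Q_i-z-G-2)\,(f^A_i-v_i),\\ \pi_{i,v_i}&=h(\beta_i),\\ \pi_{i,\bar v_i}&=\chi(p-M-2)\,Q_i. \end{aligned}\tag{6}$$

Where $M\le p\le M+2$, both sets give $f=v$, $\pi_{i,v_i}=h(\beta_i)$ and $\pi_{i,\bar v_i}=0$. For (6) this follows from Lemma 9(b) and $Q_i\le H$. By (3) we conclude that

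$$\begin{aligned}&\text{(5) holds on all of }B(x)\text{ if }p(x)\le M+1,\\ &\text{(6) holds on all of }B(x)\text{ if }p(x)>M+1.\end{aligned} \tag{7}$$

### 4.2. The composition is a ranked map

**Theorem 10.** *The composition $T$ is a ranked map of order $s$.*

**Proof.** The ranges of $f$ and $\pi$ are clearly as required. In both (5) and (6), the Lipschitz bound for the priorities grows by at most $H_s\le m^5$. The bound for $f_i$ grows by at most $1$ in (5), and by at most $2km^6+1\le m^7$ in (6). By (7) the resulting bounds hold locally for $T$, and hence globally.

Fix a ball $B=B(x)$. In each of the two cases below we start from the ranks of $C$ or of $A$ on $B$, which are at most $H-g$. We then raise the ranks in a set $J$ to a common value that is at least $H$. Since no rank is lowered, (R2) for the old priorities remains true, and so does (R1) for the old targets with $i\notin J$.

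*Case 1: $p(x)\le M+1$.* Let $b_0:=\min\{M,\lfloor\max_Bp\rfloor\}$ and $J:=D_1\cup\dots\cup D_{b_0}$. Give the variables in $J$ the rank $h(b_0+1)$, and let the others keep their ranks for $C$. A block $b>b_0$ cannot attain the minimum that defines $p$ anywhere on $B$. So $p$ depends on $B$ only on $J$.

Let $i\in J$. By (3), $\beta_i\le p+1$ on $B$. Therefore

$$f_i\equiv v_i,\qquad \pi_{i,\bar v_i}\equiv0,\qquad \pi_{i,v_i}\equiv h(\beta_i)\ge h(b_0+1)+g .$$

Conditions (R1)–(R3) hold for this $i$.

Let $i\notin J$. Then $f_i$ is a function of $p$ and $f_i^C$, and the ranks in $J$ exceed $\rho_i$. This gives (R1).

Both priorities of $i$ are at most $h(b_0+1)$, so (R2) is trivial for $t>h(b_0+1)$. For $0<t\le h(b_0+1)$, dependence on $p$ is permitted, and $\max\{\pi_{i,a},t\}$ is a function of $p$ and $\max\{\pi^C_{i,a},t\}$. For $a=\bar v_i$ this uses the identity

$$\max\{\lambda u,t\}=\max\{\lambda\max\{u,t\},t\}\qquad(0\le\lambda\le1,\ t\ge0).$$

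This proves (R2).

For (R3), suppose first that $w_{i,\bar v_i}\not\equiv0$ on $B$. Then $w^C_{i,\bar v_i}\not\equiv0$, and $\beta_i-p>3$ at some point of $B$. Hence $\beta_i-p\ge2$ on $B$, and $\pi_{i,\bar v_i}=\pi^C_{i,\bar v_i}\ge\rho_i+g$.

Suppose next that $w_{i,v_i}\not\equiv0$. If $w^C_{i,v_i}\not\equiv0$, then $\pi_{i,v_i}\ge\pi^C_{i,v_i}\ge\rho_i+g$. Otherwise $\beta_i-p<4$ at some point of $B$. Then $\beta_i-p\le5$ on $B$, and $\pi_{i,v_i}\ge h(\beta_i)\ge H\ge\rho_i+g$.

*Case 2: $p(x)>M+1$.* Let $z^-:=\min_Bz$, $z^+:=\max_Bz$ and

$$J:=\{i:\ \min_BQ_i<z^++1\}.$$

Give the variables in $J$ the rank $H$, and let the others keep their ranks for $A$.

For $i\in J$, (3) gives $Q_i\le z+3\le z+G+2$ on $B$. Hence $f_i\equiv v_i$ and $\pi_{i,v_i}\ge H+g$, so (R1) and (R3) hold for this $i$.

Suppose that $p<M+3$ at some point of $B$. Then $z\ge H$ on $B$, by (3) and Lemma 9(b), and so $J=I$. All ranks equal $H$, each $\pi_{i,v_i}$ is constant, and $\pi_{i,\bar v_i}\le H$. Thus (R2) holds as well, and we are done.

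We may therefore assume that $p\ge M+3$ on $B$, so that $\pi_{i,\bar v_i}=Q_i$. Then (R2) is inherited from $A$. For $i\notin J$, condition (R3) for $(i,\bar v_i)$ is inherited from $A$, and for $(i,v_i)$ it holds because $\pi_{i,v_i}\ge H$.

It remains to prove (R1) for $i\notin J$. We first determine the variables on which $z$ depends. Let $t\in[z^-,z^+]$. On $B$, the factor $\chi(t+1-Q_l)$ vanishes for $l\notin J$, and it does not change if $Q_l$ is replaced by $\max\{Q_l,z^-\}$. By (R2) for $A$, the function $S(t,\cdot)$ therefore depends on $B$ only on

$$J\cup\{l:\rho_l\ge z^-\}. \tag{44}$$

The root of (4) is unique and lies in $[z^-,z^+]$. Hence $z$ also depends on $B$ only on these variables.

If $w^A_{i,\bar v_i}\equiv0$ on $B$, then $f_i\equiv v_i$. If $\chi(Q_i-z-G-2)\equiv1$ on $B$, then $f_i=f_i^A$. In both situations (R1) holds.

In the remaining situation, $Q_i\ge\rho_i+g$ on $B$, and $Q_i(y)<z(y)+G+3$ for some $y\in B$. Since $g\ge G+4$, we obtain

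$$\rho_i<z(y)-1\le z^- .$$

So all variables on which $z$ depends have rank greater than $\rho_i$. The same is true for $Q_i=\max\{Q_i,\rho_i+g\}$, by (R2), and for $f_i^A$. By (6), it is true for $f_i$. □

## 5. Residual estimates

We next identify a part of the residual $x-f(x)$ that a later composition is able to detect. It plays the role of the certified outgoing edges in [1].

**Definition 11.** Let $T=(f,\pi)$ be a ranked map and $x\in\mathbb R^N$. Put

$$\ell^T(x):=\inf\{\pi_{i,a}(y):\ y\in B(x),\ (i,a)\in I\times\{0,1\},\ w_{i,a}(y)>0\}.$$

For $1\le G\le g$, the pair $(i,a)$ is *$G$-safe* at $x$ if $\pi_{i,1-a}(x)\le\ell^T(x)-G$. For $U\subseteq I$, let

$$R^T_G(x,U):=\sum|\chi(x_i)-a|,$$

where the sum is over the pairs $(i,a)$ with $i\in U$ that are $G$-safe at $x$.

By (R3), $\ell^T(x)\ge g$. If $(i,a)$ is $G$-safe at $x$, then $w_{i,1-a}(x)=0$, that is, $f_i(x)=a$. Consequently

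$$\|x-f(x)\|_1\ge R^T_G(x,I). \tag{8}$$

In the next two lemmas, $T$ is the composition of $A$ and $C$ with the data $v,\beta,\mathcal U,\tau,G$.

**Lemma 12.** *Let $x\in\mathbb R^N$ and $U\in\mathcal U$.*

(a) *If $p(x)>M+1$, then $R^T_G(x,U)\ge\tau|U|$.*

(b) *If $p(x)\le M+1$ and $U':=\{i\in U:\beta_i\ge p(x)+6\}$, then*

$$R^T_G(x,U)\ge\tau\bigl(|U|-|U'|-6\max_b|D_b|\bigr)+R^C_G(x,U').$$

**Proof.** (a) Let $y\in B(x)$ and $w_{i,\bar v_i}(y)>0$. By (6) and (3),

$$Q_i(y)>z(y)+G+2\ge z(x)+G+1 .$$

In particular $z(y)<H$. Lemma 9(b) then gives $p(y)>M+5$, so that $\pi_{i,\bar v_i}(y)=Q_i(y)$. Since also $\pi_{i,v_i}\ge H+g$, we obtain

$$\ell^T(x)\ge\min\{H+g,\ z(x)+G+1\}.$$

If $Q_i(x)<z(x)+1$, then

$$\pi_{i,\bar v_i}(x)\le Q_i(x)\le\min\{H,z(x)+1\}\le\ell^T(x)-G .$$

Thus $(i,v_i)$ is $G$-safe whenever $\chi(z(x)+1-Q_i(x))>0$. By Lemma 9(c), for every $b$,

$$\sum_{i\in D_b\cap U}\chi(z(x)+1-Q_i(x))\,e_i(x)\ge\tau|D_b\cap U| .$$

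Summing over $b$ gives the claim.

(b) We first show that $\ell^T(x)\ge\ell^C(x)$. Let $y\in B(x)$. If $w_{i,\bar v_i}(y)>0$, then $w^C_{i,\bar v_i}(y)>0$ and $\pi_{i,\bar v_i}(y)=\pi^C_{i,\bar v_i}(y)$. If $w_{i,v_i}(y)>0$, there are two possibilities. Either $w^C_{i,v_i}(y)>0$, and we use $\pi_{i,v_i}\ge\pi^C_{i,v_i}$. Or $\beta_i-p(y)<4$, and then $\pi_{i,v_i}(y)\ge H\ge\ell^C(x)$. This proves the inequality.

For $i\in U'$, the priorities of $T$ and $C$ agree at $x$. Hence the indices in $U'$ contribute at least $R^C_G(x,U')$.

For a block $b<p(x)$ we have $\sigma_b(x)>0$, and $\pi_{i,\bar v_i}(x)=0$ for all $i\in D_b$. So these pairs $(i,v_i)$ are $G$-safe, and the block contributes at least $\tau|D_b\cap U|$. Finally, at most six blocks satisfy $p(x)\le b<p(x)+6$. □

The second lemma shows that a random composition is invisible at points where $A$ has a large safe residual. Put

$$\zeta:=\exp(-m^2/10^5).$$

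**Lemma 13.** *Fix $A$, $x$, $\mathcal U$, $\tau$ and $G$. Suppose that $|\mathcal U|\le(M+1)^{km}$ and that*

$$R^A_{G+4}(x,U)\ge4\tau|U|\quad\text{and}\quad\tau|U|\ge m^{11}/16\qquad\text{for all }U\in\mathcal U .$$

*Choose $v$ and $\beta$ independently and uniformly at random. Then, with probability at least $1-\zeta$, we have $p(x)>M+1$ and $f=f^A$ on $B(x)$, whatever $C$ is.*

**Proof.** Let $c_{i,a}:=|\chi(x_i)-a|$ if $(i,a)$ is $(G+4)$-safe for $A$ at $x$, and $c_{i,a}:=0$ otherwise. For each $b$ and each $U\in\mathcal U$, consider

$$X_{b,U}:=\sum_{i\in U}\mathbf 1[\beta_i=b]\,(c_{i,v_i}-\tau).$$

The summands are independent and lie in $[-\tau,1-\tau]$. Moreover,

$$\mathbb EX_{b,U}=\frac1M\Bigl(\tfrac12R^A_{G+4}(x,U)-\tau|U|\Bigr)\ge\frac{\tau|U|}{M}\ge\frac{m^8}{192}.$$

Since $H+M+4\le2m^5$, Hoeffding's inequality gives

$$\Pr[X_{b,U}\le H+M+4]\le\exp\bigl(-2(m^8/200)^2/N\bigr)=\exp(-m^2/20000).$$

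There are at most $M(M+1)^{km}=\exp(O(m\log^2m))$ pairs $(b,U)$. So with probability at least $1-\zeta$, all $X_{b,U}$ exceed $H+M+4$. Assume that they do.

Let $t:=\ell^A(x)-G-4$, which is nonnegative. If $(i,v_i)$ is $(G+4)$-safe for $A$ at $x$, then $Q_i(x)\le t$. Hence $\chi(t+1-Q_i(x))e_i(x)\ge c_{i,v_i}$ for all $i$, and

$$S(t,x)\ge\min_{b,U}X_{b,U}>H+M+4 .$$

This gives $p(x)\ge1+S(t,x)>M+1$. By (4), it also gives $z(x)<t$.

Now let $y\in B(x)$. If $w^A_{i,\bar v_i}(y)=0$, then $f_i(y)=v_i=f^A_i(y)$. Otherwise

$$Q_i(y)\ge\ell^A(x)=t+G+4>z(y)+G+3,$$

and (6) again gives $f_i(y)=f_i^A(y)$. □

## 6. Proof of the lower bound

A *probe* of a ranked map $(f,\pi)$ at $x$ returns the restriction of $f$ to $B(x)$. It does not return the priorities. We first prove a lower bound for deterministic algorithms that use probes. For $0\le j\le k$, put

$$a_j:=\tfrac14\,8^{-j},\qquad d_j:=4^{j-k}N,\qquad G_j:=4(k-j)+1 .$$

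Then $G_0=g$ and $d_k=N$. Also $d_0\ge m^{12}$, because $2^k\le m$.

**Proposition 14.** *Let $0\le j\le k$. Let $\mathcal U$ be a nonempty family of at most $(M+1)^{(k-j)m}$ subsets of $I$, each with at least $d_j$ elements. There is a finitely supported distribution on ranked maps $T$ of order $jm$ with the following property. For every deterministic algorithm that makes at most $m^j$ probes, with probability at least $1-(2j+1)m^j\zeta$, every probed point $x$ satisfies*

$$R^T_{G_j}(x,U)\ge a_j|U|\qquad\text{for all }U\in\mathcal U .$$

**Proof.** We use induction on $j$.

For $j=0$, take the constant ranked map with a uniformly random target $v$. All pairs $(i,v_i)$ are $g$-safe. The single probed point $x$ does not depend on $v$, so

$$R^T_g(x,U)=\sum_{i\in U}|\chi(x_i)-v_i|$$

has mean $|U|/2$. It falls below $|U|/4$ with probability at most $\exp(-m^{10}/8)$. A union bound over $\mathcal U$ finishes this case.

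Let $j\ge1$, and put $q:=m^{j-1}$, $d:=d_{j-1}$, $G:=G_j$ and $\tau:=a_{j-1}/4=2a_j$. Note that $G+4=G_{j-1}\le g$ and

$$\tau d=\frac{N}{16\cdot2^{j-1}4^{k}}\ge\frac{m^{11}}{16}. \tag{9}$$

We prove the following statement for $r=0,1,\dots,m$.

*Claim.* Let $\mathcal U$ be a nonempty family of at most $(M+1)^{(k-j+1)m-r}$ subsets of $I$, each with at least $d$ elements. There is a finitely supported distribution on ranked maps $T$ of order $(j-1)m+r$ with the following property. For every deterministic algorithm with at most $rq$ probes, with probability at least $1-r(2j+1)q\zeta$, every probed point $x$ satisfies

$$R^T_G(x,U)\ge\tau\bigl(|U|-d-rm^{11}\bigr)\qquad\text{for all }U\in\mathcal U. \tag{10}$$

For $r=m$, the Claim gives the proposition. Indeed, if $|U|\ge d_j=4d$, then $d+m^{12}\le2d\le|U|/2$.

For $r=0$ there are no probes, and any constant ranked map will do. Let $r\ge1$. We construct $T$ in three steps.

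1. Draw $A$ from the distribution of the proposition for $j-1$ and the family $\mathcal U$. Independently, draw $v$ and $\beta$ uniformly at random.

2. Let $\mathcal U'$ consist of those sets $\{i\in U:\beta_i>b\}$, with $U\in\mathcal U$ and $0\le b\le M$, that have at least $d$ elements. Then $\mathcal U\subseteq\mathcal U'$ and $|\mathcal U'|\le(M+1)|\mathcal U|$. Given $(A,v,\beta)$, draw $C$ from the distribution of the Claim for $r-1$ and $\mathcal U'$.

3. Let $T$ be the composition of $A$ and $C$ with the data $v,\beta,\mathcal U,\tau,G$. By Theorem 10, it has order $(j-1)m+r$.

Fix an algorithm; we may assume that it makes exactly $rq$ probes. Let $x^1,\dots,x^q$ be its first $q$ probes *when it is run on $A$*. These points are independent of $(v,\beta)$. Call the triple $(A,v,\beta)$ *good* if

(i) for $l=1,\dots,q$, we have $p(x^l)>M+1$ and $f=f^A$ on $B(x^l)$;

(ii) every block has at most $m^{11}/6$ elements.

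By (7), neither condition involves $C$.

By the induction hypothesis on $j$, we have $R^A_{G+4}(x^l,U)\ge4\tau|U|$ for all $l$ and all $U\in\mathcal U$, except with probability $(2j-1)q\zeta$. When this holds, (9) and Lemma 13 show that (i) fails with probability at most $q\zeta$. Each block has expected size $m^{11}/12$, so (ii) fails with probability at most $M\exp(-m^8/72)\le\zeta$. Altogether, the triple is good with probability at least $1-(2j+1)q\zeta$.

Now fix a good triple, and run the algorithm on $T$. By (i), its first $q$ probes are again $x^1,\dots,x^q$, and their answers do not depend on $C$. These points satisfy (10) by Lemma 12(a).

Each later probe of $T$ can be answered from the fixed triple and one probe of $C$ at the same point. This follows from (7), because the formula for $f$ in (5) involves $f^C$ but not $\pi^C$. The remainder of the run is thus a deterministic algorithm that makes $(r-1)q$ probes of $C$. By the Claim for $r-1$, with probability at least $1-(r-1)(2j+1)q\zeta$, each of these points $x$ satisfies

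$$R^C_G(x,U')\ge\tau\bigl(|U'|-d-(r-1)m^{11}\bigr)\qquad\text{for all }U'\in\mathcal U'. \tag{11}$$

Consider such a point $x$ and a set $U\in\mathcal U$. If $p(x)>M+1$, then (10) follows from Lemma 12(a). Otherwise, let $U'$ be as in Lemma 12(b). Either $U'\in\mathcal U'$, or $|U'|<d$ and the inequality in (11) is trivial. In both cases, Lemma 12(b) and (ii) give

$$R^T_G(x,U)\ge\tau\bigl(|U|-|U'|-m^{11}\bigr)+\tau\bigl(|U'|-d-(r-1)m^{11}\bigr),$$

which is (10). Adding the failure probabilities proves the Claim. □

**Proof of Theorem 4.** Draw $T=(f,\pi)$ from the distribution of Proposition 14 with $j=k$ and $\mathcal U=\{I\}$. For large $m$ we have $(2k+1)m^k\zeta\le e^{-m}$. So by (8), for any deterministic algorithm with at most $m^k$ probes, with probability at least $1-e^{-m}$, all probed points $y$ satisfy

$$\|y-f(y)\|_1\ge8^{-k}N/4. \tag{12}$$

*Smoothing.* Let $\psi_0$ be a fixed infinitely differentiable probability density supported in $[-1,1]$. Put

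$$\psi(u):=\prod_{l=1}^N2N^2\psi_0(2N^2u_l),\qquad \tilde f:=f*\psi .$$

The kernel $\psi$ is supported in $\{u:\|u\|_1\le1/(2N)\}$. Hence a probe of $T$ at $y$ determines $\tilde f$ on the $\ell_1$-ball of radius $1/(2N)$ about $y$. On this smaller ball, $\tilde f$ inherits (R1) from $B(y)$. In particular,

$$\partial_l\tilde f_i(y)\ne0\quad\Longrightarrow\quad\rho_l>\rho_i, \tag{13}$$

where the ranks are those for $B(y)$.

The map $\tilde f$ takes values in $[0,1]^N$, and its derivatives of each order are bounded. Each $f_i$ is $m^9$-Lipschitz with respect to $\|\cdot\|_1$. Therefore $|\tilde f_i-f_i|\le m^{-5}$. The first partial derivatives of $\tilde f$ are at most $m^9$ in absolute value, and the second are $O(m^9N^2)$. In the Euclidean norm, $\tilde f$ is thus $m^{23}$-Lipschitz and $\tilde f'$ is $O(m^{58})$-Lipschitz.

Since $8^{-k}\ge m^{-3}$, inequality (12) implies $\|y-\tilde f(y)\|_1\ge8^{-k}N/5$. Hence

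$$\|y-\tilde f(y)\|^2\ge\frac{N}{25\cdot64^k}. \tag{14}$$

*Passing to dimension $n$.* Let $\nu:=\lfloor n/N\rfloor$, so that $\nu N\ge n/2$. Index $\nu N$ of the $n$ variables by pairs $(i,c)$, with $i\in I$ and $1\le c\le\nu$. Define

$$y_i(x):=\frac1\nu\sum_{c=1}^\nu x_{i,c},\qquad F_{i,c}(x):=x_{i,c}-\tilde f_i(y(x)),$$

and let $F_l(x):=x_l$ for the remaining variables.

By (13), if the variables are sorted by the ranks for $B(y(x))$, then $F'(x)$ is triangular with unit diagonal. So all its principal minors equal one. The map $x\mapsto y(x)$ has norm $\nu^{-1/2}$, and repeating each component $\nu$ times multiplies norms by $\nu^{1/2}$. Hence the Lipschitz bounds for $\tilde f$ and $\tilde f'$ carry over, and $F\in\mathcal F(n,m^{60})$ for large $m$.

A query to $F$ at $x$ can be answered with one probe of $T$ at $y=y(x)$. If (14) holds at this $y$, then by convexity

$$\|F(x)\|^2\ge\nu\,\|y-\tilde f(y)\|^2\ge\frac{n}{50\cdot64^k}.$$

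So for every deterministic algorithm with at most $m^k$ queries, this bound holds at all queried points with probability at least $1-e^{-m}$ over the choice of $F$.

For a randomized algorithm, we average over its random choices. Some $F$ in the support of the distribution then has the asserted property. The bound for $\Psi$ follows from (2). □

**Proof of Corollary 5.** Take $m:=\lfloor L^{1/60}\rfloor$ and $k:=\lfloor\log_8(1/(20\varepsilon))\rfloor$. Then

$$2^k\le(20\varepsilon)^{-1/3}\le L^{1/60}/2\le m .$$

Since $\log(1/\varepsilon)\ge15$, we also have

$$k\ge\tfrac13\log(1/\varepsilon)-\tfrac52\ge\tfrac16\log(1/\varepsilon).$$

Theorem 4 applies, and $\mathcal F(n,m^{60})\subseteq\mathcal F(n,L)$. The lower bound for $\Psi$ in that theorem is at least $\frac43\varepsilon^2n$. Finally, $m\ge L^{1/61}$ for large $L$, so that $m^k\ge L^{\log(1/\varepsilon)/366}$. □

**Proof of Corollary 6.** Take $m:=\lfloor n^{\gamma/130}\rfloor$, $k:=\lfloor\log m\rfloor$ and $L:=m^{60}$. If $F\in\mathcal F(n,L)$, then $F/L\in\mathcal P_n$, and queries to $F$ and to $F/L$ are equivalent.

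Since $F_i(x)\le x_i$, we have $|\min\{x_i,F_i(x)/L\}|\ge|F_i(x)|/L$. By (1) and Theorem 4, for a suitable $F$ and with probability at least $1-e^{-m}$, the merit function of $F/L$ is at least

$$\frac{n}{300\cdot64^kL^2}\ge\frac{n}{300\,m^{126}}>n^{1-\gamma}$$

at each of the first $m^k$ queried points. It remains to note that $m^k=n^{\Omega(\gamma^2\log n)}$. □

**Proof of Corollary 7.** Suppose that such functions $\Theta_F$ exist. Apply the gradient method to $\Theta_F$, starting from the origin with stepsize $n^{-\kappa}$. By (b), a step from $x$ decreases $\Theta_F$ by at least $\|\nabla\Theta_F(x)\|^2/(2n^\kappa)$. Hence a point with $\|\nabla\Theta_F(x)\|\le n^{-\kappa}$ is reached within $2n^{4\kappa}+1$ steps.

By (a) and (c), this finds a point with $\Psi(x)\le n^{1-\gamma}$ using $O(n^{5\kappa})$ queries. For large $n$, this contradicts Corollary 6. □

## 7. Concluding remarks

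The P-property guarantees that the merit function has no spurious stationary points and that all generalized Newton matrices are nonsingular [4]. We have shown that it does not guarantee that an approximate solution can be found with polynomially many evaluations. A polynomial bound on the number of evaluations therefore needs a further assumption, such as monotonicity or a polynomial bound on a condition number. The same conclusion applies to every class that contains $\mathcal P_n$, in particular to $P_0$-functions.

Our result is an asymptotic worst-case statement. We have not tried to optimize the exponents, and the constants are far too large to say anything about problems of practical size. The hard functions are nonlinear in an essential way. One query determines an affine function, so the theorem has no bearing on the arithmetic complexity of linear complementarity problems with P-matrices.

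We do not know whether the bound is sharp. Our construction loses a constant factor in the residual at each level, because a random vertex agrees with only half of the current targets. This limits it to logarithmically many levels. It remains open whether the problem of Corollary 6 can be solved with $n^{O(\log n)}$ queries, or whether it requires exponentially many.
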